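# EVERY REVERSAL HAS A COST: BENCHMARK SIZE FOR PRESCRIBED pass@k RANKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two models evaluated with $N$ samples per question can exchange their pass@$k$ ranking many times as $k$ grows. The universal construction in *Success Has a Shape* shows that every strict pattern of winners occurs on some finite benchmark, but it leaves open how many questions a pattern requires. We answer this question on the logarithmic scale, pattern by pattern. Assign the cost $\log\frac{N}{N-k}$ to a reversal between budgets $k$ and $k+1$, and let $W$ be the total cost of a pattern. The least number of questions $M$ realizing the pattern satisfies $\log M=\Theta(W)+O(\log N)$. For a pattern with $r$ reversals, $\log M=(1+o(1))W$ whenever $W$ dominates $r^2/N+\log N$. Benchmarks of polynomial size therefore realize exactly the patterns of logarithmic cost. The worst case is determined exactly: $2^N-1$ questions suffice for every pattern, and only the two alternating patterns need that many.

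## 1 INTRODUCTION

The finite-bank pass@$k$ estimator (Chen et al., 2021) turns $N$ samples on each of $M$ questions into a curve over the budgets $k=1,\dots,N$. Comparing two such curves gives a winner at each budget. Theorem 1 of Anonymous (2026, Appendix K.1) states that this sequence of winners is unrestricted: every sign vector $s\in\{-1,+1\}^N$ is realized by two banks with some finite number of questions.

An evaluation has a fixed number of questions, and that number restricts the possible patterns. Counting reversals does not capture the restriction. Take $N=80$. With two questions, the success counts $(0,80)$ beat $(39,40)$ at $k=1$ and lose at every later budget. A single reversal between the last two budgets, however, needs at least 81 questions (Section 2.2). The position of a reversal matters.

We show that one additive function of the reversal positions governs the size of the smallest benchmark. The contributions are:

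1. lower and upper bounds on the logarithm of the least benchmark size for every sign vector, matching up to a constant factor and an additive $O(\log N)$, with leading constant one over a wide range (Theorem 1; Appendices A and B);
2. the exact number of questions at which all sign vectors become realizable (Theorem 2);
3. the resulting growth rates for early, random, and late reversals, and the number of patterns available at a given benchmark size (Section 4).

## 2 Cost of a Ranking Pattern

Logarithms are natural, $N\ge2$, and implied constants are absolute unless subscripted.

### 2.1 Response Banks as Integer Vectors

Let $h_c$ count the questions with $c$ correct samples, so that $\sum_c h_c=M$ and

$$\mathrm{pass@}k(h)=1-\frac1M\sum_{c=0}^N h_c\binom{N-c}{k}\Big/\binom Nk .$$

For two banks, put $\Delta_k=\mathrm{pass@}k(h^{(1)})-\mathrm{pass@}k(h^{(2)})$ and $a_f=h^{(2)}_{N-f}-h^{(1)}_{N-f}$. As in Proposition 1 of Anonymous (2026),

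$$\Delta_k=\frac{b_k(a)}{M\binom Nk},\qquad b_k(a):=\sum_f a_f\binom fk,\qquad \sum_f a_fx^f=\sum_k b_k(a)(x-1)^k. \tag{1}$$

**Proposition 1 (Integer form).** *The vectors arising from two banks with $M$ questions are exactly the $a\in\mathbb Z^{N+1}$ with $b_0(a)=0$ and $\|a\|_1\le 2M$. They satisfy $\|a\|_2^2\le 2M^2$.*

*Proof.* The positive and negative parts of $a$ have equal mass, at most $M$. This gives $b_0(a)=0$ and both norm bounds. Conversely, use these two parts as the failure histograms, and add identical rows to both banks until each has $M$ rows. Q.E.D.

### 2.2 Reversal Cost

**Definition 1 (Size and cost).** *For $s\in\{-1,+1\}^N$, let $M(s)$ be the least $M$ for which two banks have $\operatorname{sgn}\Delta_k=s_k$ for all $k$. Set*

$$Z=\{k<N:s_k\ne s_{k+1}\},\qquad r=|Z|,\qquad W=\sum_{k\in Z}\log\frac{N}{N-k}.$$

For example, if $s_{N-1}=+1$ and $s_N=-1$, then $a_N\le-1$ and $a_{N-1}+Na_N\ge1$. Hence $M(s)\ge a_{N-1}\ge N+1$, in line with the cost $\log N$ of this reversal.

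Write $w_n(z)=\log\frac{n}{n-z}$ for $0\le z<n$, and $w_n(Y)=\sum_{z\in Y}w_n(z)$. Since $w_n(z)\ge z/n$,

$$W\ge \frac{r^2}{2N}. \tag{2}$$

For integers $1\le K\le N$, comparison with an integral gives

$$\sum_{k<K}w_N(k)\le K+(N-K)\log\Big(1-\frac KN\Big)\le\frac{K^2}{N}, \tag{3}$$

with $0\log 0=0$.

## 3 Least Benchmark Size

### 3.1 A Size Law for Every Pattern

**Theorem 1 (Size of a ranking pattern).** *There is an absolute constant $C$ such that, for every $N\ge2$, every $s\in\{-1,+1\}^N$, and every $\varepsilon\in(0,1]$,*

$$M(s)\ \ge\ \frac1{\sqrt2}\exp\Big(\max\Big\{\frac W2,\ W-\frac{(r+1)^2}{N}\Big\}\Big), \tag{4}$$

$$M(s)\ \le\ N\log^2(2N)\,\exp\Big((1+\varepsilon)W+e^{C/\varepsilon}\Big(1+\frac{r^2}{N}\Big)\Big). \tag{5}$$

*Consequently:*

1. *$\log M(s)=\Theta(W)+O(\log N)$ uniformly in $s$. In particular, a family of patterns is realizable with $N^{O(1)}$ questions if and only if $W=O(\log N)$.*
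2. *$\log M(s)=(1+o(1))W$ along every sequence of patterns with $r^2/N+\log N=o(W)$.*

The lower bound follows from an explicit inequality that also permits ties. Call $k$ a *reversal position* if $\Delta_k\neq0$ and the next nonzero difference has the opposite sign.

**Proposition 2 (A necessary condition on reversal positions).** *Suppose two banks with $M$ questions have different pass@$k$ curves. Let $k_1<\dots<k_r$ be their last $r$ reversal positions, not necessarily all of them, and put $k_0=0$. Then*

$$\sqrt2\,M\ge\prod_{j=1}^r\frac{N-j}{N-k_j},\qquad 2M^2\ge\prod_{j=0}^r\frac{N+j+1}{N-k_j}. \tag{6}$$

Appendix A proves Proposition 2 by comparing minors of the Pascal matrix. Appendix B proves (5). It builds a real vector with the required signs from a Blaschke product, then rounds that vector to integers without changing any sign.

*Proof of Theorem 1, given the appendices.* Apply (6) to all reversals of $s$. The first product equals $\exp(W-\sum_{j\le r}w_N(j))$, which is at least $\exp(W-(r+1)^2/N)$ by (3). The second product is at least $e^W$. This proves (4).

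For the first consequence, take $\varepsilon=1$ in (5) and use (2). For the second, divide the logarithms of (4) and (5) by $W$, pass to the limit with $\varepsilon$ fixed, and then let $\varepsilon\downarrow0$. Q.E.D.

### 3.2 The Exact Universality Threshold

**Theorem 2 (Worst case).** *Every $s\in\{-1,+1\}^N$ has $M(s)\le2^N-1$, with equality exactly for the two alternating vectors.*

*Proof.* Let $a$ be the coefficient vector of $\sum_{k=1}^Ns_k(x-1)^k$. Then $b_0(a)=0$, $b_k(a)=s_k$, and $\|a\|_1\le\sum_{k=1}^N2^k=2(2^N-1)$. If $s$ is not alternating, cancellation occurs in $a_0=\sum_k(-1)^ks_k$, so the inequality is strict.

If $s$ is alternating and $a$ is any integer vector realizing it, evaluating (1) at $x=-1$ gives

$$\|a\|_1\ge\Big|\sum_{k=1}^Nb_k(a)(-2)^k\Big|=\sum_{k=1}^N|b_k(a)|2^k\ge2(2^N-1).$$

Q.E.D.

The construction of Anonymous (2026) takes $b_k=s_k\binom Nk$. For the alternating patterns it uses $(3^N-1)/2$ questions. For a single reversal at $j=\lfloor N/2\rfloor$ it uses at least $|a_0|\ge2\binom{N-1}{j}-1$ questions, although that pattern has bounded cost. By (2) and (5), every pattern of bounded cost needs only $O(N\log^2N)$.

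### 3.3 Role of the Error Terms

Neither hypothesis in the second consequence of Theorem 1 can be dropped. The alternating patterns have $W=(1+o(1))N$ but $\log M(s)=N\log2+o(1)$.

For the other hypothesis, take $Z=\{1,\dots,\lfloor\sqrt N\rfloor\}$, so that $W=O(1)$. The Pascal matrix is variation-diminishing (Pinkus, 2010; Anonymous, 2026, Proposition 3), and $a$ has at most $2M$ nonzero entries. Hence $r\le2M-1$ and $M(s)\ge\sqrt N/2$. An additive term of order $\log N$ is therefore necessary.

## 4 Consequences for Finite Benchmarks

### 4.1 Early, Random, & Late Reversals

**Corollary 1 (Same count, different sizes).** *Let $N\to\infty$ with $\log N=o(r)$ and $r=o(N)$. Then $\log M(s)$ is given by Table 1.*

Table 1: Least benchmark size for four placements of $r$ reversals.

| Reversal positions | $\log M(s)$ |
|---|---|
| $1,\dots,r$ | $\Theta(r^2/N)+O(\log N)$ |
| all at $(\alpha+o(1))N$, with fixed $0<\alpha<1$ | $(1+o(1))\,r\log\frac1{1-\alpha}$ |
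| a uniformly random $r$-subset of $\{1,\dots,N-1\}$ | $(1+o(1))\,r$ in probability |
| $N-r,\dots,N-1$ | $(1+o(1))\,r\log(N/r)$ |

*Proof.* In the first row, $W=\Theta(r^2/N)$ by (2) and (3). In the second, every summand of $W$ tends to $\log\frac1{1-\alpha}$. In the fourth, $W=\log(N^r/r!)$.

For the third row, the values $w_N(1),\dots,w_N(N-1)$ have mean $1+o(1)$ and bounded second moment. Sampling without replacement gives $\mathbb EW=(1+o(1))r$ and $\operatorname{Var}W=O(r)$, so $W/r\to1$ in probability.

In the last three rows $r^2/N+\log N=o(r)=o(W)$. Theorem 1 now gives all four entries. Q.E.D.

### 4.2 Patterns Available at a Given Size

**Corollary 2 (Capacity of a benchmark).** *Two banks with $M$ questions have at most $\sqrt{(N+\frac12)\log(2M^2)}-1$ reversals. For each $\delta>0$ there is $c_\delta>0$ such that, for $N$ large in terms of $\delta$ and $N^{1+\delta}\le M\le2^N$:*

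1. *every choice of winners on the first $K=\lfloor c_\delta\sqrt{N\log M}\rfloor$ budgets is realizable with $M$ questions and no later reversal;*
2. *the number of $s$ with $M(s)\le M$ is $\exp\big(\Theta_\delta(\sqrt{N\log M})\big)$.*

*Proof.* In (6) we have $k_j\ge j$, and $\log\frac{N+j+1}{N-j}\ge\frac{2j+1}{N+1/2}$. Summing over $0\le j\le r$ gives the bound on the number of reversals.

A pattern that is constant from budget $K$ onward has $r<K$ and $W\le K^2/N$. With $\varepsilon=1$, (5) gives

$$M(s)=O\big(N\log^2(2N)\,M^{(2+e^C)c_\delta^2}\big).$$

Choose $c_\delta\le1$ so that the exponent of $M$ is at most $\delta/(2+2\delta)$. The right side is then at most $M$ for large $N$. This proves the first item and supplies $2^K$ patterns.

Conversely, (4) shows that $M(s)\le M$ forces $\sum_{k\in Z}k\le NW\le S:=N\log(2M^2)$. For every $t>0$, the number of such sets $Z$ is at most $e^{tS}\prod_{k\ge1}(1+e^{-tk})\le e^{tS+1/t}$. Take $t=S^{-1/2}$ and note that each $Z$ corresponds to two patterns. Q.E.D.

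**Practical interpretation.** The primary banks of Anonymous (2026) have $M=30$ and $N=80$. By Corollary 2, no pair of such banks reverses more than 23 times. At most five reversals can have position $k\ge40$, since six would give

$$30\sqrt2\ \ge\ \prod_{j=1}^6\frac{80-j}{41-j}\ >\ 72$$

in (6). These limits hold whatever models produced the responses. A stable ranking at budgets close to $N$ can thus reflect the size of the benchmark.

## 5 Related Work

**Crossings of pass@$k$ curves.** The closest result is the universal construction of Anonymous (2026), from which we take the problem and representation (1). Yang (2026) develops paired inference for crossings and states a sign-change bound for latent success distributions. Liu (2026) bounds the number of crossings by the sign variation of a difference of distribution functions and shows that every count occurs. These results constrain the shape of the success distributions. Theorem 1 concerns the number of questions and controls every crossing position.

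**Polynomials with restricted coefficients.** By (1), a ranking pattern is the sign pattern of the Taylor coefficients at $1$ of an integer polynomial. Square-root bounds on real zeros go back to Schur (1933) and Szegő (1934) and were sharpened by Borwein, Erdélyi, and Kós (1999). Erdélyi (2024) proves the bound $O(\sqrt{n(1+\log H)})$ on zeros in $[-1,1]$ for degree $n$, height $H$, and constant term of modulus one. Descartes' rule bounds zeros by sign changes, so these theorems do not bound reversals from above.

Jacob and Nazarov (2024) construct $\pm1$ polynomials of degree $n$ with order $\sqrt n$ distinct roots in $[0,1]$. After reversing the coefficients and multiplying by $x-1$, their result gives order $\sqrt N$ reversals with $O(N)$ questions, at positions that are not prescribed. Their proof combines Blaschke products with a sequential choice of coefficients and is the closest precedent for Appendix B.

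**Methods.** Appendix A uses the positivity and recursions of binomial determinants from Gessel and Viennot (1985). Its index-lowering step follows the idea of comparison theorems for Müntz systems (Borwein & Erdélyi, 1995). The triangular rounding in Appendix B is in the style of Babai (1986).

## 6 Conclusion: Strengths, Limitations & Future Directions

The universal construction has a quantitative form: a reversal at budget $k$ multiplies the required number of questions by about $N/(N-k)$, in the logarithmic sense of Theorem 1. This characterizes the patterns available to polynomial-size benchmarks, and the worst case is exactly $2^N-1$.

Two gaps remain. When $W$ is comparable to $r^2/N$, the theorem does not identify the leading constant. When $M$ is below about $N$, Proposition 2 still applies, but the prefactor in (5) prevents a matching construction. The constant $C$ is not optimized. All results concern which patterns are possible, and make no claim about their frequency or statistical significance in real evaluations.

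## REFERENCES

Anonymous. Success has a shape: TailPass@k for repeated sampling evaluation. Under review at ICLR 2027, 2026.

L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6:1–13, 1986.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 79:22–46, 1999.

M. Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.

P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

T. Erdélyi. The number of real zeros of polynomials with constrained coefficients. arXiv:2409.09553, 2024.

I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Adv. Math.*, 58:300–321, 1985.

M. Jacob and F. Nazarov. The Newman algorithm for constructing polynomials with restricted coefficients and many real roots. arXiv:2404.07971, 2024.

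Y. Liu. There is no free lunch in RLVR: Every pass@1 gain has a pass@k price. arXiv:2610.39295, 2026.

A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.

I. Schur. Untersuchungen über algebraische Gleichungen. *Sitz. Preuss. Akad. Wiss., Phys.-Math. Kl.*, 403–428, 1933.

G. Szegő. Bemerkungen zu einem Satz von E. Schmidt über algebraische Gleichungen. *Sitz. Preuss. Akad. Wiss., Phys.-Math. Kl.*, 86–98, 1934.

C. Yang. When pass@k crossovers are real—and why: Paired inference and the Markov kernel of RLVR. arXiv:2609.22547, 2026.

## A Lower Bound: Binomial Determinants

### A.1 Shifting the Rows

For sets of nonnegative integers $F=\{f_0<\dots<f_{m-1}\}$ and $K=\{k_0<\dots<k_{m-1}\}$, let

$$B(F,K)=\det\Big[\binom{f_i}{k_j}\Big]_{0\le i,j<m},\qquad B(\emptyset,\emptyset)=1.$$

Gessel and Viennot (1985) prove that $B(F,K)\ge0$, with strict inequality when $k_i\le f_i$ for all $i$.

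Two recursions are needed. If $f_0,k_0>0$, the identity $\binom fk=\frac fk\binom{f-1}{k-1}$ gives

$$B(F,K)=\frac{\prod_if_i}{\prod_jk_j}\,B(F-1,K-1). \tag{7}$$

If $k_0=0$, subtracting consecutive rows and expanding multilinearly gives

$$B(F,K)=\sum_G B(G,K'),\qquad K'=\{k_1-1,\dots,k_{m-1}-1\}, \tag{8}$$

where $G=\{g_1,\dots,g_{m-1}\}$ ranges over $f_{i-1}\le g_i<f_i$.

**Lemma 1 (Shift inequality).** *For $m$-element sets $F,K\subseteq\{0,\dots,n-1\}$,*

$$B(F+1,K)\ge\rho_n(K)B(F,K),\qquad \rho_n(K):=\prod_{j=0}^{m-1}\frac{n-j}{n-k_j}.$$

*Proof.* Use induction on $n$. The case $m=0$, which includes $n=0$, is trivial.

If $k_0=0$, apply (8) to both determinants. The sets in the sum for $F+1$ are the shifts $G+1$ of those for $F$. Moreover $G,K'\subseteq\{0,\dots,n-2\}$ and $\rho_{n-1}(K')=\rho_n(K)$. The induction hypothesis therefore applies term by term.

If $k_0>0=f_0$, then $B(F,K)=0$ and the claim holds.

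If $k_0,f_0>0$, then (7) and the induction hypothesis give

$$B(F+1,K)\ge\rho_{n-1}(K-1)\prod_i\Big(1+\frac1{f_i}\Big)B(F,K).$$

The $f_i$ are distinct and at most $n-1$, so the product is at least $n/(n-m)$. Finally, $\rho_{n-1}(K-1)=\rho_n(K)(n-m)/n$. Q.E.D.

### A.2 Alternation Forces a Large Norm

**Proposition 3 (Norm inequality).** *Let $a=(a_0,\dots,a_n)$ be real, and let $K=\{k_0<\dots<k_{m-1}\}\subseteq\{0,\dots,n-1\}$ with $m\ge1$. Suppose $(-1)^{m-j}a_nb_{k_j}(a)\ge0$ for all $j<m$. Then*

$$\|a\|_2^2\ge a_n^2\max\Big\{\rho_n(K)^2,\ \prod_{j=0}^{m-1}\frac{n+j+1}{n-k_j}\Big\}.$$

*Proof.* Let $v_k=\big(\binom fk\big)_{f=0}^n$ and $\Gamma_{kl}=\langle v_k,v_l\rangle$ for $0\le k,l\le n$. Write $\Gamma[I,L]$ for the minor with rows $I$ and columns $L$. By Cauchy–Binet,

$$\Gamma[I,L]=\sum_{F\subseteq\{0,\dots,n\}}B(F,I)B(F,L)>0. \tag{9}$$

Positivity comes from the set $F$ of the $|I|$ largest indices.

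For an $m$-element set $L\subseteq\{0,\dots,n-1\}$, put $L^+=L\cup\{n\}$. Since $v_n$ is the last coordinate vector,

$$\Gamma[K^+,L^+]=\sum_{F\subseteq\{0,\dots,n-1\}}B(F,K)B(F,L). \tag{10}$$

Define $\tau(L)=\Gamma[K^+,L^+]/\Gamma[K,L]$. We show that $\|a\|_2^2\ge a_n^2/\tau(K)$ and then bound $\tau(K)$ in two ways.

**Duality.** Set $k_m=n$ and

$$q=\sum_{j=0}^m y_jv_{k_j},\qquad y_j=(-1)^{m-j}\frac{\Gamma[K,K^+\setminus\{k_j\}]}{\Gamma[K,K]}.$$

Then $y_m=1$. Cofactor expansion gives $\langle q,v_k\rangle=0$ for $k\in K$ and $\langle q,v_n\rangle=\tau(K)$. Hence $\|q\|_2^2=\tau(K)$.

Every term of $a_n\langle a,q\rangle=\sum_jy_ja_nb_{k_j}(a)$ is nonnegative, and the last term is $a_n^2$. Cauchy–Schwarz now yields $\|a\|_2^2\ge a_n^2/\tau(K)$.

**First bound.** In (9), keep only the sets that avoid $0$. Lemma 1 and (10) give

$$\Gamma[K,K]\ge\sum_{F\subseteq\{0,\dots,n-1\}}B(F+1,K)^2\ge\rho_n(K)^2\,\Gamma[K^+,K^+].$$

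Thus $1/\tau(K)\ge\rho_n(K)^2$.

**Second bound.** Let $L_0\cup\{l\}$ and $L_0\cup\{l+1\}$ be $m$-element subsets of $\{0,\dots,n-1\}$. Take the rows $K^+$ of $\Gamma$ and append a final column, labelled $*$, equal to the coordinate vector of row $n$. Let $[\alpha,\beta]$ be the maximal minor on the columns $L_0\cup\{\alpha,\beta\}$, in their natural order. Since $[\alpha,*]=\Gamma[K,L_0\cup\{\alpha\}]$, all these minors are positive by (9). The three-term Plücker relation

$$[l,n]\,[l+1,*]=[l,l+1]\,[n,*]+[l,*]\,[l+1,n]$$

therefore gives $\tau(L_0\cup\{l\})\ge\tau(L_0\cup\{l+1\})$. Lowering indices one step at a time, we obtain $\tau(K)\le\tau(\{0,\dots,m-1\})$.

The last quantity is explicit. By (9) and (10), it equals $D_{n-1}/D_n$, where

$$D_p=\det\Big[\sum_{f=0}^p\binom fk\binom fl\Big]_{k\in K,\ 0\le l<m}.$$

Replacing $\binom fl$ by $\binom{f+l}{l}=\sum_{i\le l}\binom li\binom fi$ is a unitriangular column operation. For $p\ge k$, the entries become

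$$\sum_{f=0}^p\binom fk\binom{f+l}l=\binom{k+l}{k}\binom{p+l+1}{k+l+1}.$$

Passing from $p=n-1$ to $p=n$ multiplies this entry by $(n+l+1)/(n-k)$, a row factor times a column factor. Hence

$$\frac1{\tau(K)}\ge\frac{D_n}{D_{n-1}}=\prod_{j=0}^{m-1}\frac{n+j+1}{n-k_j}.$$

Q.E.D.

*Proof of Proposition 2.* Let $n$ be the largest index with $a_n\ne0$. Then $b_n(a)=a_n$, all later $b_k(a)$ vanish, and $|a_n|\ge1$. Since $b_0(a)=0$, we have $n\ge1$. The numbers $b_{k_1}(a),\dots,b_{k_r}(a),b_n(a)$ alternate in sign, so Proposition 3 applies with $K=\{0,k_1,\dots,k_r\}$.

Because $k_j\ge j$, both products in Proposition 3 are nonincreasing in $n$. We may therefore replace $n$ by $N$. The bound $\|a\|_2^2\le2M^2$ gives (6). Q.E.D.

## B Upper Bound: Construction & Rounding

Fix $s$ and let $Z^*=\{k+\frac12:k\in Z\}$. The construction starts from a real vector whose transform changes sign at the points of $Z^*$. Coordinate $n$ is then rounded using a correction vector supported on $\{0,\dots,n\}$. Each correction must have small norm and must be controlled by the starting vector at every budget. Both requirements are met by letting it share a suitable subset of the zeros $Z^*$.

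### B.1 Real Vectors with Prescribed Zeros

**Lemma 2 (Occupancy construction).** *Let $1\le n\le N$ and $Y\subseteq Z^*\cap(0,n)$. There is a real vector $A_{n,Y}$ supported on $\{0,\dots,n\}$ such that*

$$b_k(A_{n,Y})=\binom nk\frac kn\prod_{z\in Y}\frac{k-z}{k+z-kz/n}\qquad(0\le k\le n), \tag{11}$$

$$\|A_{n,Y}\|_1=O\big((1+w_n(Y))\log(2N)\big).$$

*In particular, $b_0(A_{n,Y})=0$, and coordinate $n$ of $A_{n,Y}$ equals $e^{-w_n(Y)}$.*

*Proof.* Put $x_z=1-z/n\in(0,1)$ and

$$g(x)=(1-x)\prod_{z\in Y}\frac{x_z-x}{1-x_zx}=\sum_{c\ge0}g_cx^c.$$

This function is analytic in a neighborhood of the closed unit disk and has real coefficients.

Let $\pi_c$ be the probability vector of the number of empty cells after $c$ balls are thrown independently and uniformly into $n$ cells. Counting empty $k$-sets gives $b_k(\pi_c)=\binom nk(1-k/n)^c$, with $0^0=1$. Define $A_{n,Y}=\sum_cg_c\pi_c$. Then $b_k(A_{n,Y})=\binom nkg(1-k/n)$, which is (11). Also $\|A_{n,Y}\|_1\le\sum_c|g_c|$.

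Hardy's inequality states that $\sum_c|u_c|/(c+1)\le\pi\|u\|_{H^1}$ for $u=\sum_c u_cx^c\in H^1$ (Duren, 1970). Apply it to $g'$. Since $|g_0|\le1$,

$$\sum_c|g_c|\le1+\frac12\int_{-\pi}^{\pi}|g'(e^{i\phi})|\,d\phi.$$

On $|x|=1$, each factor of the product has modulus one. Moreover $|1-x_zx|\ge1-x_z\ge1/N$, and $|1-x|\le|1-x_zx|+(1-x_z)\le2|1-x_zx|$. Hence

$$|g'(x)|\le1+\sum_{z\in Y}\frac{|1-x|(1-x_z^2)}{|1-x_zx|^2}\le1+\frac{4\sum_{z\in Y}z/n}{\max\{1/N,\ |1-x|/2\}}.$$

Integrating and using $z/n\le w_n(z)$ proves the norm bound. Q.E.D.

### B.2 Effect of Omitting Zeros

Let $k$ be an integer and let $X\subset\mathbb Z+\frac12$ have $m\ge1$ elements. The $i$-th smallest distance from $k$ to a point of $X$ is at least $i/4$. Therefore

$$\prod_{z\in X}|k-z|\ge\frac{m!}{4^m}\ge\Big(\frac m{4e}\Big)^m. \tag{12}$$

**Lemma 3 (Zeros above a threshold).** *Let $T>0$ and $t=r/T$. Suppose $X\subset\mathbb Z+\frac12$ has at most $r$ elements, all larger than $T$. For every integer $k\ge1$,*

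$$\sum_{z\in X}\log\frac{k+z}{|k-z|}\le k\big(2\log(1+t)+12\big).$$

*If $t\le1$, the sum is also at most $13k\sqrt t$.*

*Proof.* Suppose $m\ge1$ points of $X$ lie below $2k$. Then $m\le2k$. Also $T<2k$, so $m\le r\le2kt$. By (12) and $\log(ey)\le2\sqrt y$, these points contribute at most

$$m\log\frac{12ek}{m}\le2\sqrt{12km}\le10k\min\{1,\sqrt t\}.$$

A point $z>2k$ contributes at most $2k/z+k^2/z^2\le3k/z$. These points therefore contribute at most $3kt$ in total, which proves the claim for $t\le1$.

For general $t$, the points of $X$ above $2k$ satisfy

$$\sum\frac1z\le\frac12+\int_T^{T+r}\frac{dx}x=\frac12+\log(1+t),\qquad \sum\frac1{z^2}\le\int_{2k}^\infty\frac{dx}{x^2}=\frac1{2k},$$

where the second estimate uses convexity. Their contribution is at most $k(2\log(1+t)+3/2)$, which proves the general claim. Q.E.D.

### B.3 Correction Vectors

Fix $\varepsilon\in(0,1]$ and set

$$A=A_{N,Z^*},\qquad \eta=e^{-10/\varepsilon},\qquad D=e^{26}\eta^{-4}\frac{r^2}N,\qquad \Phi=(1+\varepsilon)w_N(Z^*)+57D.$$

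By (11), $b_k(A)$ is nonzero for $1\le k\le N$. Its sign is $(-1)^{\#\{j\in Z:\,j\ge k\}}=s_ks_N$.

**Proposition 4 (A correction at every coordinate).** *For every $1\le n\le N$ there is $Y\subseteq Z^*\cap(0,n)$ with $w_n(Y)\le\Phi$ such that $Q_n:=e^{w_n(Y)}A_{n,Y}$ satisfies*

$$|b_k(Q_n)|\le\frac Nn\,e^{\Phi}\,|b_k(A)|\qquad(1\le k\le N). \tag{13}$$

*Proof.* For $k>n$ the left side vanishes, so let $1\le k\le n$. Given $Y$, put $X=Z^*\setminus Y$ and

$$U_k=\sum_{z\in X}\log\frac{k+z-kz/N}{|k-z|},\qquad J_k=\log\frac{\binom Nk}{\binom nk}.$$

The binomial ratio equals both $\prod_{j<k}\frac{N-j}{n-j}$ and $\prod_{j=n+1}^N\frac j{j-k}$. For $n<N$ this gives

$$J_k\ge k\log\frac Nn,\qquad J_k\ge(N-n)\log\frac N{N-k}. \tag{14}$$

Since $k+z-kz/n\ge k$,

$$\sum_{z\in Y}\log\frac{k+z-kz/N}{k+z-kz/n}\le\sum_{z\in Y}z\Big(\frac1n-\frac1N\Big)\le\Big(1-\frac nN\Big)w_n(Y).$$

Dividing the two instances of (11) therefore yields

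$$\log\Big(\frac nN\frac{|b_k(Q_n)|}{|b_k(A)|}\Big)\le E_k:=\Big(2-\frac nN\Big)w_n(Y)+U_k-J_k.$$

It remains to choose $Y$, independently of $k$, so that $w_n(Y)\le\Phi$ and $E_k\le\Phi$. If $n=N$ or $r=0$, take $Y=Z^*$. Assume from now on that $n<N$ and $r\ge1$.

**Case 1: $d:=N-n\le\eta N$.** Take $Y=\{z\in Z^*:N-z\ge2d\}$. For $z\in Y$ we have $n-z\ge(N-z)/2>0$, so

$$w_n(z)-w_N(z)=\log\Big(1+\frac{dz}{N(n-z)}\Big)\le\frac zN\cdot\frac{2d}{N-z}.$$

If $N-z\ge\sqrt\eta\,N$, the right side is at most $2\sqrt\eta\,w_N(z)\le\frac\varepsilon5w_N(z)$. Otherwise $w_N(z)\ge5/\varepsilon$, and the right side is at most $1\le\frac\varepsilon5w_N(z)$. Since $\eta\le\varepsilon/10$,

$$\Big(2-\frac nN\Big)w_n(Y)\le(1+\eta)\Big(1+\frac\varepsilon5\Big)w_N(Y)\le(1+\varepsilon)w_N(Y).$$

In particular $w_n(Y)\le\Phi$.

For the omitted zeros, use $k+z-kz/N=N-(N-k)(N-z)/N\le N$ and $N-z<2d$. These give

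$$U_k-w_N(X)\le\sum_{z\in X}\log\frac{2d}{|k-z|}.$$

If $X$ is empty or $N-k\ge4d$, this sum is at most $0$. Otherwise, with $m=|X|$, (12) and (14) bound it by

$$m\log\frac{8ed}m\le8d\le d\log\frac1{4\eta}\le d\log\frac{N}{N-k}\le J_k.$$

In both situations $E_k\le(1+\varepsilon)w_N(Y)+w_N(X)\le\Phi$.

For the remaining cases, $n<(1-\eta)N$. Define

$$\lambda=\log\frac Nn>\eta,\qquad t=e^{-13}\eta^2e^{\lambda/2},\qquad T=\frac rt.$$

Then $T^2/n=D$. Note also that $U_k$ is at most the sum estimated in Lemma 3.

**Case 2: $T\le n/2$.** Take $Y=Z^*\cap(0,T]$. It has at most $T$ elements, each with $w_n(z)\le2T/n$. Hence $w_n(Y)\le2D$.

If $\lambda\le14$, then $t\le e^{-6}\eta^2$, and Lemma 3 gives $U_k\le13e^{-3}\eta k\le k\lambda$. If $\lambda>14$, then $1+t\le e^{\lambda/2}(e^{-7}+e^{-13})\le e^{\lambda/2-6}$, and Lemma 3 again gives $U_k\le k\lambda$. By (14), $U_k\le J_k$, so $E_k\le4D\le\Phi$.

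**Case 3: $T>n/2$.** Now $n<4D$. Take $Y=Z^*\cap(0,n/2]$, so that $w_n(Y)\le n/2\le2D$. Lemma 3 with threshold $n/2$, together with (14), gives

$$U_k-J_k\le k\Big(12+\log\Big[\Big(1+\frac{2r}n\Big)^2\frac nN\Big]\Big).$$

The quantity in square brackets is at most $2+8r^2/(nN)$. Using $\log x\le x-1$ and $k\le n$,

$$U_k-J_k\le13n+\frac{8r^2}N\le53D.$$

Hence $E_k\le57D\le\Phi$. Q.E.D.

### B.4 Sign-preserving Rounding

*Proof of (5).* Put $H=e^\Phi\sum_{n=1}^NN/n$ and consider

$$a=HA+\sum_{n=1}^N\theta_nQ_n.$$

The vector $Q_n$ is supported on $\{0,\dots,n\}$, and its coordinate $n$ equals $1$. We can therefore choose $\theta_N,\theta_{N-1},\dots,\theta_1\in[-\frac12,\frac12]$, in this order, so that $a_N,\dots,a_1$ are integers. Every summand has $b_0=0$. Thus $b_0(a)=0$, and $a_0$ is an integer as well.

By (13), for $1\le k\le N$,

$$|b_k(a)-Hb_k(A)|\le\tfrac12H|b_k(A)|.$$

So $b_k(a)$ has sign $s_ks_N$, and the integer vector $s_Na$ realizes $s$. Lemma 2 and $w_n(Y)\le\Phi$ give $\|A\|_1=O((1+\Phi)\log(2N))$ and $\|Q_n\|_1=O(e^\Phi(1+\Phi)\log(2N))$. By Proposition 1,

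$$M(s)\le\tfrac12\|a\|_1=O\big(N\log^2(2N)\,(1+\Phi)e^\Phi\big). \tag{15}$$

It remains to compare $w_N(Z^*)$ with $W$. For $k\in Z$, write $u=N-k\ge1$. Then

$$w_N(k+\tfrac12)-w_N(k)=\log\frac u{u-1/2}\le\frac1u.$$

If $u\le e^{-1/\varepsilon}N$, this is at most $1\le\varepsilon w_N(k)$. The other values of $u$ are distinct integers in $(e^{-1/\varepsilon}N,N]$, so their reciprocals sum to at most $1+1/\varepsilon$. Hence

$$w_N(Z^*)\le(1+\varepsilon)W+1+1/\varepsilon.$$

Since $1+\Phi\le\varepsilon^{-1}e^{\varepsilon\Phi}$, (15) now gives

$$\log\frac{M(s)}{N\log^2(2N)}\le(1+\varepsilon)^3W+114\,e^{26+40/\varepsilon}\,\frac{r^2}N+O(1/\varepsilon).$$

Finally, $(1+\varepsilon)^3\le1+7\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/7$ proves (5) with an absolute constant $C$. Q.E.D.
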